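# A SHORT PROOF OF MORGAN'S SUBSPACE THEOREM FOR IMPLICITLY RESTARTED GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicitly restarted GMRES uses the unwanted harmonic Ritz values as shifts. Morgan proved that the next subspace is then spanned by the wanted harmonic Ritz vectors and a Krylov sequence started from the residual. We give a short proof under his assumptions: exact arithmetic, a nonsingular matrix, unreduced Hessenberg matrices, and distinct harmonic Ritz values. The shift polynomial is applied to all of the harmonic Ritz vectors, including the unwanted ones. The result then follows from the remainder theorem and a count of dimensions. No interpolation is needed, and no polynomial formula for the residual or the harmonic Ritz vectors. A separate short argument covers partial cycles and multiple harmonic Ritz values, provided the Hessenberg matrix at the restart is unreduced and nonsingular.

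**Key words.** GMRES, implicit restarting, harmonic Ritz vectors, augmented Krylov subspaces

**AMS subject classifications.** 65F10, 15A06

## 1. Introduction.

Large nonsymmetric systems of linear equations are often solved with GMRES [12]. The method is usually restarted to limit storage, and each restart loses what has been learned about the small eigenvalues. One remedy is to carry approximate eigenvectors into the next subspace [6]. Morgan [8] showed that Sorensen's implicit restarting [13] can do this efficiently. His method is called GMRES-IR. A related method was given by Le Calvez and Molina [5].

It is not obvious that GMRES-IR builds the right subspace. The restart is a QR iteration with the Arnoldi Hessenberg matrix, but the shifts are generally not eigenvalues of that matrix. Also, the restart never refers to the residual $r$ of the linear equations. Nevertheless, the main theorem of [8], Theorem 5.14, says that the next subspace is

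$$\mathcal S=Span\{r,Ar,\ldots,A^{m-k-1}r,\tilde y_1,\ldots,\tilde y_k\},\tag{1.1}$$

where $\tilde y_1,\ldots,\tilde y_k$ are the wanted harmonic Ritz vectors. It is assumed that $A$ is nonsingular, the Hessenberg matrices are unreduced, and the harmonic Ritz values are distinct.

We give a shorter proof under the same assumptions. If $\psi$ is the polynomial with the shifts as roots, then the new subspace is $\psi(A)$ times the old one. The old subspace has a basis of harmonic Ritz vectors, and the remainder theorem shows in one line that $\psi(A)$ sends each of them into $\mathcal S$. Comparing dimensions finishes the proof. The two standard lemmas behind this outline are also proved here, so no result from [8] is assumed.

Section 2 describes the methods, and section 3 discusses earlier proofs. The new proof is in section 4. Section 5 treats partial cycles and multiple harmonic Ritz values, and section 6 has a small example.

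## 2. Background on related methods.

The system is $Ax=b$, with $A$ nonsingular. Arithmetic is exact, and spans are over the complex numbers. We fix $1\le k<m$ and put $p=m-k$. Let

$$\mathcal K_j(w)=Span\{w,Aw,\ldots,A^{j-1}w\},\qquad \mathcal K_0(w)=\{0\}.$$

We write $\mathcal K_j$ for $\mathcal K_j(v_1)$, where $v_1$ is the first basis vector of the current cycle. After $m$ steps, the Arnoldi iteration gives

$$AV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^T.\tag{2.1}$$

Here $V_m=[v_1,\ldots,v_m]$ has orthonormal columns and $H_m$ is upper Hessenberg. The matrix $H_m$ is unreduced if its subdiagonal entries are nonzero. Then $v_1,\ldots,v_j$ span $\mathcal K_j$ for $j\le m$, and so $\dim\mathcal K_m=m$.

### 2.1. GMRES.

A cycle begins with an approximate solution $x_0$ and its residual $r_0=b-Ax_0$. GMRES picks the $z\in\mathcal K_m$ that minimizes $\|r_0-Az\|$. The new residual therefore satisfies

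$$r=r_0-Az\ \perp\ A\mathcal K_m.\tag{2.2}$$

### 2.2. Harmonic Arnoldi.

A harmonic Ritz pair is a number $\tilde\theta_i$ and a nonzero vector $\tilde y_i\in\mathcal K_m$ with

$$A\tilde y_i-\tilde\theta_i\tilde y_i\ \perp\ A\mathcal K_m.\tag{2.3}$$

Equivalently, $\tilde y_i=V_m\tilde g_i$, where $\tilde g_i$ is an eigenvector of $(V_m^*A^*AV_m)^{-1}H_m^*$ with eigenvalue $1/\tilde\theta_i$. So if there are $m$ distinct harmonic Ritz values, then $\tilde y_1,\ldots,\tilde y_m$ is a basis of $\mathcal K_m$, and $H_m$ is nonsingular. The wanted pairs are numbered first. It does not matter how they are selected.

### 2.3. Implicit restarting.

Given shifts $\tau_1,\ldots,\tau_p$, let $\psi(\lambda)=\prod_{i=1}^p(\lambda-\tau_i)$. Starting from $H^{(1)}=H_m$, the QR iteration computes

$$H^{(i)}-\tau_iI=Q^{(i)}R^{(i)},\qquad H^{(i+1)}=Q^{(i)*}H^{(i)}Q^{(i)}.$$

With $P_0=I$ and $P_i=Q^{(1)}\cdots Q^{(i)}$, these equations give $(H_m-\tau_iI)P_{i-1}=P_iR^{(i)}$. Using this for $i=1,\ldots,p$ yields the standard identity

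$$\psi(H_m)=QR,\tag{2.4}$$

where $Q=P_p$ is unitary and $R=R^{(p)}\cdots R^{(1)}$ is upper triangular. We use nothing else about the QR iteration, so real double shifts are also covered.

**GMRES-IR** [8].

1. *Start:* Choose $x_0$, and take $v_1=r_0/\|r_0\|$.
2. *Iterate:* Extend the basis to $m$ vectors with the Arnoldi iteration.
3. *Minimize:* Find $z$ and $r$ as in (2.2). Stop if $r$ is small enough, and in particular if $r=0$.
4. *Choose shifts:* Take the unwanted harmonic Ritz values $\tilde\theta_{k+1},\ldots,\tilde\theta_m$.
5. *Restart:* Replace $x_0$ by $x_0+z$ and $r_0$ by $r$. Keep the first $k$ columns of $V_mQ$ as the beginning of the new basis, and go to 2.

In practice, the products of $A$ with the retained columns are obtained from (2.1). This saves work and does not change the vectors. Note that after the first cycle, $r_0$ is generally not a multiple of $v_1$.

## 3. Earlier proofs.

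Morgan [8] first shows that the harmonic residuals are multiples of $r$. He then uses a formula from Morgan and Zeng [10], which says that up to scaling

$$\tilde y_i=\prod_{l\ne i}(A-\tilde\theta_lI)\,v_1.\tag{3.1}$$

Five more lemmas transfer this formula to $H_m$ and, with Lagrange interpolation, identify the span of the first $k$ columns of $Q$. The remaining basis vectors are then treated one at a time.

The shortest earlier proof known to us is that of Eiermann, Ernst, and Schneider [4], which we summarize from memory. They use (3.1) and the fact that the harmonic Ritz values are the roots of the GMRES residual polynomial. With these, every generator of $\mathcal S$ is written as a polynomial in $A$ applied to $\psi(A)v_1$. The polynomials for $\tilde y_1,\ldots,\tilde y_k$ form a Lagrange basis for the degrees below $k$, and those for $r,\ldots,A^{p-1}r$ supply the remaining degrees.

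Another approach shows that an augmented subspace is a Krylov subspace by reducing a relation with a rank-one residual to Hessenberg form; see Stewart [15, 16] and Morgan [9]. A further argument is then needed to connect that subspace with the shifts. For standard Ritz values, the corresponding theorem is in [7, 14]. There are related results for matrix functions [3], LSQR [1], and randomized Arnoldi [2].

The proofs in [4, 8] both begin by expressing generators of $\mathcal S$ in terms of $v_1$. The proof below omits this stage. It does not need (3.1), the residual polynomial, or the Lagrange basis. Its ingredients are known. Lemma 4.1 is Morgan's Theorem 5.5, with his proof, and Lemma 4.2 is Sorensen's basic property of implicit restarting [13]. For powers of $A$, identity (4.2) is the calculation that Morgan applies to a wanted vector in [8, Theorem 7.1]. What we believe to be new is the observation that this calculation, made with $\psi$ and with all $m$ vectors, already proves the theorem.

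## 4. Implicitly restarted GMRES.

### 4.1. Two standard lemmas.

Both lemmas concern a cycle with $H_m$ unreduced.

LEMMA 4.1. *Suppose $r_0\in\mathcal K_m$ and $r\neq0$. Then $\dim\mathcal K_{m+1}=m+1$, and every vector of $\mathcal K_{m+1}$ orthogonal to $A\mathcal K_m$ is a multiple of $r$. In particular, there are scalars $\gamma_i$ with*

$$(A-\tilde\theta_iI)\tilde y_i=\gamma_ir.\tag{4.1}$$

*Proof.* The space $\mathcal K_{m+1}$ has dimension at most $m+1$. It contains the $m$-dimensional space $A\mathcal K_m$ and, by (2.2), the nonzero vector $r$ orthogonal to that space. So it is the orthogonal sum of $A\mathcal K_m$ and $Span\{r\}$. Now (4.1) follows from (2.3). ∎

The next lemma holds for any choice of the $p$ shifts.

LEMMA 4.2. *Let $s=\psi(A)v_1$. The first $j$ basis vectors of the next cycle span $\mathcal K_j(s)$. Hence that cycle generates $\mathcal K_m(s)=\psi(A)\mathcal K_m$.*

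*Proof.* Let $j\le k$. By (2.1), $AV_md=V_mH_md$ whenever the last entry of $d$ is zero. Since $H_m$ is Hessenberg, this applies to $d=H_m^le_j$ for $0\le l<p$. With (2.4), we get

$$\psi(A)v_j=V_m\psi(H_m)e_j=V_mQRe_j.$$

As $R$ is upper triangular, $\mathcal K_j(s)=\psi(A)\mathcal K_j$ lies in the span of the first $j$ columns of $V_mQ$. The vectors $s,\ldots,A^{j-1}s$ are independent, because they are polynomials in $A$ of distinct degrees below $m$ applied to $v_1$. So the two spaces are equal. The retained columns are thus Arnoldi vectors for the starting vector $s$, and continuing the iteration gives the claim for $j>k$. ∎

### 4.2. Generating the subspace.

We can now prove Theorem 5.14 of [8], with the assumptions made in section 5.1 of that paper.

THEOREM 4.3. *Let $A$ be nonsingular. Assume that in each cycle of GMRES-IR, $H_m$ is unreduced and the $m$ harmonic Ritz values are distinct. Then after every restart, the method generates*

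$$\mathcal S=Span\{r,Ar,\ldots,A^{m-k-1}r,\tilde y_1,\ldots,\tilde y_k\}.$$

*Here $r$ and the $\tilde y_i$ come from the cycle just finished, so $r$ is the new $r_0$.*

*Proof.* Suppose that $r_0\in\mathcal K_m$ in the cycle just finished. We have $r\ne0$, since the method did not stop. For $i=1,\ldots,m$, the remainder theorem gives

$$\psi(\lambda)=\psi(\tilde\theta_i)+q_i(\lambda)(\lambda-\tilde\theta_i),\qquad \deg q_i=m-k-1.$$

So by (4.1),

$$\psi(A)\tilde y_i=\psi(\tilde\theta_i)\,\tilde y_i+\gamma_i\,q_i(A)r.\tag{4.2}$$

The right-hand side is in $\mathcal S$ for every $i$, because $\psi(\tilde\theta_i)=0$ when $i>k$. The $\tilde y_i$ span $\mathcal K_m$, so $\psi(A)\mathcal K_m\subseteq\mathcal S$. By Lemma 4.2, $\psi(A)\mathcal K_m$ is the new subspace. It has dimension $m$, since the new Hessenberg matrix is unreduced. But $\mathcal S$ is spanned by $m$ vectors, so the two are equal.

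The supposition $r_0\in\mathcal K_m$ holds in the first cycle. It passes from each cycle to the next, because $r\in\mathcal S$. ∎

The same proof applies to implicitly restarted FOM [8, Theorem 4.2], provided the FOM iterates exist, the Hessenberg matrices are unreduced, and the Ritz values are distinct. One only replaces $A\mathcal K_m$ by $\mathcal K_m$ in (2.2), (2.3), and Lemma 4.1.

## 5. Partial cycles and multiple harmonic Ritz values.

The proof of Theorem 4.3 is complete, and it does not depend on this section. However, Morgan's proof also describes the subspace in the middle of a cycle. We recover that description here, and we allow multiple harmonic Ritz values and an early end to the new Arnoldi iteration. Using an invariant subspace in place of eigenvectors follows Stewart [15, 16]; see also [3].

Let $H_m$ be unreduced and nonsingular. For each $w\in\mathcal K_m$, there is a unique $Gw\in\mathcal K_m$ with

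$$Aw-Gw\ \perp\ A\mathcal K_m.\tag{5.1}$$

Indeed, (5.1) says that $G$ has the matrix $(H_m^*)^{-1}V_m^*A^*AV_m$ in the basis $V_m$. This is the modified Hessenberg matrix of [11], and the eigenpairs of $G$ are the harmonic Ritz pairs.

List the eigenvalues of $G$ with multiplicity as $\tilde\theta_1,\ldots,\tilde\theta_m$, and use the last $p$ as shifts. Let $\mathcal Y$ be a $k$-dimensional invariant subspace of $G$ with eigenvalues $\tilde\theta_1,\ldots,\tilde\theta_k$. An ordered Schur form provides one. If the $m$ values are distinct, then $\mathcal Y=Span\{\tilde y_1,\ldots,\tilde y_k\}$.

THEOREM 5.1. *Let $A$ be nonsingular. Suppose a cycle has $H_m$ unreduced and nonsingular, $r_0\in\mathcal K_m$, and $r\ne0$. Then, with $s=\psi(A)v_1$,*

$$\mathcal K_{k+l}(s)=\mathcal Y+\mathcal K_l(r)\qquad\text{for all } l\ge0.$$

*Proof.* If $w\in\mathcal K_{m-1}$, then $Aw\in\mathcal K_m$, so $Gw=Aw$ by the uniqueness in (5.1). Hence $\psi(A)$ and $\psi(G)$ agree on $\mathcal K_k$. Also, $\psi$ is the characteristic polynomial of $G$ on the quotient $\mathcal K_m/\mathcal Y$. By the Cayley–Hamilton theorem,

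$$\mathcal K_k(s)=\psi(G)\mathcal K_k\subseteq\mathcal Y.$$

Lemma 4.1 and (5.1) give $A\mathcal Y\subseteq\mathcal Y+Span\{r\}$, and therefore

$$\mathcal K_{k+1}(s)\subseteq\mathcal Y+Span\{r\}.$$

Since $\dim\mathcal K_{m+1}=m+1$, the vectors $s,\ldots,A^ks$ are independent. So both inclusions are equalities, which settles $l=0$ and $l=1$. If the claim holds for some $l\ge1$, then

$$\mathcal K_{k+l+1}(s)=\mathcal K_{k+l}(s)+A\mathcal K_{k+l}(s)=\mathcal Y+A\mathcal Y+\mathcal K_{l+1}(r)=\mathcal Y+\mathcal K_{l+1}(r).\qquad∎$$

By Lemma 4.2, the first $k+l$ basis vectors of the new cycle span $\mathcal Y+\mathcal K_l(r)$. Taking $l=p$ shows that the condition $r_0\in\mathcal K_m$ again passes to the next cycle. It also shows that the conclusion of Theorem 4.3 remains true for a last cycle that reaches an invariant subspace before step $m$.

## 6. Example.

This example shows what (4.2) does to the unwanted vectors.

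*Example* 6.1. Let $A=I+N$, where $N$ is the $5\times5$ matrix with ones on the subdiagonal and zeros elsewhere. Take $r_0=e_1$, $m=3$, and $k=1$. Then $4r=e_1-e_2+e_3-e_4$. The harmonic Ritz pairs are

$$\tilde\theta_1=2,\quad \tilde y_1=e_1+e_3,\qquad\tilde\theta_{2,3}=1\pm\mathrm i,\quad\tilde y_{2,3}=(I-N)(N\pm\mathrm iI)e_1.$$

With the complex pair as shifts, $\psi(A)=I+N^2$, and (4.2) becomes

$$\psi(A)\tilde y_1=2\tilde y_1-4Ar,\qquad\psi(A)\tilde y_{2,3}=4Ar-4(1\mp\mathrm i)r.$$

The two unwanted vectors are mapped to a basis of $Span\{r,Ar\}$. The wanted vector is mapped to a nonzero multiple of itself plus a member of that span.

## 7. Conclusion.

Implicit restarting multiplies the whole subspace by $\psi(A)$. Apart from a vector in $\mathcal K_p(r)$, this multiplies each harmonic Ritz vector by the number $\psi(\tilde\theta_i)$. So the shifts remove the unwanted vectors just as they would remove true eigenvectors, and the Krylov subspace of the residual takes their place. With distinct harmonic Ritz values and unreduced Hessenberg matrices, this observation and a count of dimensions prove Morgan's theorem. The results are for exact arithmetic and do not address the stability questions raised in [8].
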